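\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\ut}{\underline\theta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
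\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks[1]

\begin{document}
\title{The Actuator-Noise Threshold of Extremum Seeking for a Class of Unknown Asymptotically Linear Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremum-seeking controllers stabilize unknown plants from a measured cost, without knowledge of the control direction. This paper determines when that remains possible if each actuator gain carries independent white noise. The plants have an asymptotically linear drift, a constant input matrix of full column rank, sublinear process noise, and an asymptotically quadratic cost. Their leading matrices and mean gains are unknown within given compact sets, and the matrices satisfy generic controllability and cost-observability conditions. For inputs of locally finite expected energy, a necessary and sufficient condition is obtained for global exponential mean-square regulation up to a constant residual. For one input of unknown sign and least signal-to-noise ratio $\ut^2>0$, the condition is $\ut^2/2>\max\{\sum_i(\re\lambda_i)_+,\,2\max_i\re\lambda_i\}$, where the $\lambda_i$ are the poles of the linear part. The first term is the classical limit for a known plant with a measured state. The second accounts for all that is lost when the direction, the model, and the state are unavailable. The condition is necessary even for state feedback that knows everything except the gain, and it is attained by one controller that uses only samples of the cost. An explicit condition is also derived for several inputs with separately uncertain gains, and a general criterion covers every moment of order $p\ge2$. For a hydrodynamic saddle trap with a noisy actuator of unknown sign, a lower bound on the probability of losing the particle is given that does not depend on the process noise.
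\end{abstract}

\section{Introduction}\label{secI}

Extremum seeking control (ESC) uses measurements of a scalar cost to bring a plant with unknown dynamics to the state where that cost is least \cite{KrsticWang}. Designs based on Lie-bracket averaging \cite{Durr} also stabilize plants that are unstable in open loop, and they do so for either sign of the control gain \cite{ScheinkerKrstic,GuayAtta}. They share this property with Nussbaum gains and universal adaptive controllers \cite{Nussbaum,Martensson}. For deterministic linear plants, ignorance of the sign affects the transient but does not reduce the set of plants that can be stabilized.

Most stochastic versions of ESC place the randomness in the algorithm or the sensor \cite{LiuKrstic,Scheinker2026,Abdelgalil}. Guay, Wang, Cao, and Damjanovic \cite{Source} treat Brownian noise in the plant itself. Under a regional Lyapunov condition, their dual-mode controller gives a mean-square regulation bound up to an exit time, again for either control direction. They assume that the diffusion coefficient does not depend on the input. This assumption is essential to the method. A probing signal of frequency $\omega$ has amplitude of order $\sqrt\omega$, so an actuator with a fluctuating gain turns it into noise of variance of order $\omega$. The question is then whether some other use of the cost can succeed, and for which plants.

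When the plant is known and the state is measured, noise in the gain is known to limit mean-square stabilization \cite{Willems,Athans}. For one input, the signal-to-noise ratio must exceed a quantity determined by the unstable poles \cite{Elia,Braslavsky}. Multichannel conditions are given in \cite{Xiao,Qi}, and other moments of scalar plants are treated in \cite{Ranade}. These results assume that the law of the gain is known. Learning a stabilizing gain for a scalar plant is studied in \cite{Pan} under a logarithmic growth criterion. Exact limits of adaptive feedback are available for uncertain nonlinear drifts \cite{XieGuo,Liu2026}. We are not aware of an exact moment threshold for noisy actuators of unknown direction, with either state or cost measurements.

The present paper establishes such a threshold. The plants are asymptotically linear with asymptotically quadratic costs. Their leading matrices lie in a known compact set and satisfy the generic conditions of Assumption~\ref{ass:model}. Regulation means a global exponential bound on a moment of order $p\ge2$, up to a constant, using inputs whose $p$th moment is locally integrable. Within this class the results are as follows.
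\begin{enumerate}
\item[(i)] Let $\Theta$ be a compact, sign-symmetric set of possible mean gains. Regulation is possible if and only if $\gamma_p(c)<J(c)$ for every $c$ in the convex hull of $\Theta$. Here $\gamma_p(c)$ is the best moment growth exponent for the known gain $c$, and $J(c)$ is half the least variance of a distribution on $\Theta$ with mean $c$.
\item[(ii)] The condition is necessary even if the state is measured and only the gain is unknown. It is sufficient for one sampled cost feedback to regulate every plant in the class.
\item[(iii)] For $p=2$ and separately uncertain gains, the condition reduces to finitely many inequalities between poles and signal-to-noise ratios. They are the inequalities for known gains, except that each real pole, taken alone, is counted twice.
\item[(iv)] For one input and a symmetric plant, knowing the direction does not help a cost feedback. For a scalar unstable plant, an unknown direction lowers the critical moment order by exactly one.
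\end{enumerate}
The controller is constructed to show that the threshold is attained. Its sampling rate is finite but may be very large, and its residual error is not optimized.

Several tools are borrowed. The reference-measure treatment of an unknown gain comes from Bayesian adaptive control and portfolio selection \cite{BKR,KaratzasZhao}. The scalar finite-horizon problem with a measured state is a form of Bayesian mean--variance optimization \cite{DeFranco}. The gain estimator uses exponential weights with a small learning rate and fixed-share mixing \cite{Vovk,Herbster}. Recovering a state and a model from quadratic samples of a free motion is an instance of dynamical phase retrieval \cite{Beinert}.

Sections~\ref{secII} and~\ref{secIII} give the preliminaries and the plant class. Section~\ref{secIV} proves necessity and computes $\gamma_2$. Section~\ref{secV} constructs the controller, and Section~\ref{secVI} proves the threshold theorems. Section~\ref{secVII} treats the trap, and Section~\ref{secVIII} concludes. The Appendix contains the identification experiment.

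\section{Preliminaries}\label{secII}

Euclidean and matrix norms are written $|\cdot|$ and $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We write $D(u)=\diag(u_1,\dots,u_m)$ and $a_+=\max\{a,0\}$. The standard basis vectors are $e_j$, the columns of $G$ are $G_j$, and $G^\dagger=(G\tp G)^{-1}G\tp$. All minimizers are selected in a Borel way. Since $xx\tp-yy\tp$ is the symmetric part of $(x-y)(x+y)\tp$,
\begin{equation}\label{eq:outer}
 \min_\pm|x\mp y|^2\le|x-y|\,|x+y|\le\sqrt2\,\|xx\tp-yy\tp\|_F .
\end{equation}

The filtration $\cF_t$ is generated by an $m$-dimensional process $Z$, a process $B$, and a random seed. Under $\Prob_\theta$, $\theta\in\R^m$,
\[
 Z_t=\theta t+W_t,
\]
where $W$ and $B$ are standard Brownian motions and $W$, $B$, and the seed are independent. On $\cF_t$, Girsanov's theorem gives
\[
 \frac{\dd\Prob_\theta}{\dd\Prob_0}=e^{\ell_\theta(t,Z_t)},\qquad
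 \ell_\theta(t,z)=\theta\tp z-\tfrac12|\theta|^2t .
\]

\subsection{A change-of-gain estimate}

For a compact $\Theta\subset\R^m$ and $c\in\conv\Theta$, define
\begin{equation}\label{eq:J}
 J(c)=\min_\pi\ \tfrac12\sum_\vartheta\pi(\vartheta)|\vartheta-c|^2 ,
\end{equation}
where $\pi$ ranges over the finitely supported probability distributions on $\Theta$ with mean $c$.

\begin{lemma}\label{lem:gain}
The minimum in \eqref{eq:J} is attained, and $J$ is lower semicontinuous. Every such $\pi$ satisfies
\begin{equation}\label{eq:meanlog}
 \sum_\vartheta\pi(\vartheta)\ell_\vartheta(t,z)\le\ell_c(t,z)-tJ(c).
\end{equation}
For a minimizing $\pi$ and every $\cF_t$-measurable $F\ge0$,
\begin{equation}\label{eq:change}
 \E_cF\le e^{tJ(c)}\sum_\vartheta\pi(\vartheta)\E_\vartheta F .
\end{equation}
\end{lemma}
\begin{proof}
The possible pairs of mean and second moment form the convex hull of $\{(\vartheta,|\vartheta|^2):\vartheta\in\Theta\}$. This set is compact, which gives attainment and lower semicontinuity. The left side of \eqref{eq:meanlog} equals $\ell_c-\frac t2\sum\pi(\vartheta)|\vartheta-c|^2$. This proves \eqref{eq:meanlog}, with equality for a minimizer. Jensen's inequality then gives $\sum\pi(\vartheta)e^{\ell_\vartheta}\ge e^{\ell_c-tJ(c)}$. Multiply by $F$ and apply $\E_0$.
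\end{proof}

\section{Problem Formulation}\label{secIII}

The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
 \dd X_t&=f(X_t)\dd t+GD(u_t)\dd Z_t+\Sigma(X_t)\dd B_t,\\
 Y_t&=h(X_t),
\end{aligned}
\end{equation}
with $X_t\in\R^n$, $u_t\in\R^m$, and $Y_t\in\R$. Channel $j$ contributes $G_ju_j(\theta_j\dd t+\dd W_j)$. An actuator with mean gain $b_j$ and noise amplitude $\beta_j>0$ takes this form when $\beta_j$ is absorbed into $G_j$ and $\theta_j=b_j/\beta_j$. Thus $\theta_j^2$ is its signal-to-noise ratio, and the sign of $\theta_j$ is its direction.

\begin{assumption}\label{ass:plant}
The maps $f,\Sigma$ are locally Lipschitz, $h$ is continuous, and, as $|x|\to\infty$,
\[
 |f(x)-Ax|+\|\Sigma(x)\|=o(|x|),\quad h(x)=x\tp Hx+o(|x|^2).
\]
We call $(A,G,H)$ the principal part of the plant.
\end{assumption}

\begin{assumption}\label{ass:model}
The principal part belongs to a known compact set $\cM$. For each element of $\cM$, $H\succ0$, $G$ has full column rank, and $(A,G_1)$ is controllable. The eigenvalues $\lambda_i$ of $A$ have distinct sums $\lambda_i+\lambda_k$, $i\le k$, and the right eigenvectors satisfy $\varphi_i\tp H\varphi_k\ne0$ for all $i,k$.
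\end{assumption}

\begin{assumption}\label{ass:gain}
The gain $\theta$ belongs to a known compact set $\Theta$ that is invariant under a change of sign of any coordinate.
\end{assumption}

Every plant in Sections~\ref{secIV}--\ref{secVI} is understood to satisfy Assumption~\ref{ass:plant}. That assumption allows unknown offsets, sublinear nonlinearities, an unknown minimizer, and an unknown optimal value. Among triples with $H\succ0$ and $m\le n$, the conditions of Assumption~\ref{ass:model} fail only on a proper algebraic subset. For $n=1$ they reduce to $G\ne0$.

A \emph{controller} is a causal, possibly randomized rule for which \eqref{eq:plant} has a unique global strong solution. A \emph{state feedback} may use the past of $X$, and a \emph{cost feedback} may use only the past of $Y$. The gain enters \eqref{eq:plant} only through the law of $Z$. Hence one process $(X,u)$ describes the closed loop under every $\Prob_\theta$.

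\begin{definition}\label{def:reg}
Let $p\ge2$. A controller \emph{regulates} the plant with gain $\theta$ in the $p$th moment if there are $C,\lambda>0$ such that, for all $x_0\in\R^n$ and $t\ge0$, $\E_\theta\int_0^t|u_s|^p\dd s<\infty$ and
\begin{equation}\label{eq:reg}
 \E_\theta|X_t|^p\le Ce^{-\lambda t}|x_0|^p+C .
\end{equation}
\end{definition}

\begin{remark}
For $p=2$, \eqref{eq:reg} has the form of the regulation estimate in \cite{Source}, but it is global and involves no exit time. The integrability of $u$ is the usual admissibility condition of stochastic linear-quadratic control. It excludes doubling strategies, which use noise of infinite expected energy to force the state to zero.
\end{remark}

\section{Auxiliary Plants and Their Growth Exponents}\label{secIV}

For $c\in\R^m$, consider the linear plant with known gain $c$,
\begin{equation}\label{eq:aux}
 \dd y_t=Ay_t\dd t+GD(v_t)\dd Z_t,\quad y_0=\xi,\quad\text{under }\Prob_c .
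\end{equation}
The input $v$ is progressively measurable for the filtration of $Z$, and $\E_c\int_0^T|v_t|^p\dd t<\infty$. For integers $T\ge1$, put
\[
 M_T(c)=\sup_{|\xi|=1}\inf_v\E_c|y_T|^p,\qquad
 \gamma_p(c)=\inf_T\frac{\log M_T(c)}T .
\]
The map $\xi\mapsto\|y_T\|_p$ is Lipschitz uniformly in $v$, so finitely many inputs suffice to be nearly optimal for all unit $\xi$. Restarting at time $T$ with one of these inputs, scaled by $|y_T|$, gives
\begin{equation}\label{eq:submult}
 M_{T+T'}(c)\le M_T(c)M_{T'}(c).
\end{equation}
Thus $\gamma_p(c)=\lim_TT^{-1}\log M_T(c)$, and this exponent does not depend on the state coordinates.

\subsection{A necessary condition}

\begin{proposition}\label{prop:nec}
Fix a plant and any compact $\Theta\subset\R^m$. If one controller regulates the plant in the $p$th moment for every $\theta\in\Theta$, then
\begin{equation}\label{eq:criterion}
 \gamma_p(c)<J(c)\quad\text{for every }c\in\conv\Theta .
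\end{equation}
\end{proposition}
\begin{proof}
Fix $c$. The sum in \eqref{eq:change} has finitely many terms. Hence $\E_c\int_0^T|u_t|^p\dd t<\infty$, and there are $C,\lambda>0$ with
\begin{equation}\label{eq:phantom}
 \E_c|X_t|^p\le e^{tJ(c)}\big(Ce^{-\lambda t}|x_0|^p+C\big).
\end{equation}
Take $x_0=r\xi$ with $|\xi|=1$, and let $y$ solve \eqref{eq:aux} with $v=u/r$. Then
\[
 X_T-ry_T=\int_0^Te^{A(T-t)}\big[(f(X_t)-AX_t)\dd t+\Sigma(X_t)\dd B_t\big].
\]
By Assumption~\ref{ass:plant}, \eqref{eq:phantom}, and the Burkholder--Davis--Gundy (BDG) inequality, this difference is $o(r)$ in $L^p(\Prob_c)$ for fixed $T$. Therefore
\[
 \limsup_{r\to\infty}\E_c|y_T|^p\le Ce^{(J(c)-\lambda)T}.
\]
The input $v$ may also depend on $B$ and the seed, which are independent of $Z$. By Fubini's theorem they can be fixed at values that preserve the integrability of $v$ and do not increase $\E_c|y_T|^p$. Thus $M_T(c)\le Ce^{(J(c)-\lambda)T}$, and $\gamma_p(c)\le J(c)-\lambda$.
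\end{proof}

Condition \eqref{eq:criterion} constrains gains that the plant cannot have. The actuator noise can make the possible gains imitate an intermediate gain $c$, and the controller must limit the growth of the state on those rare paths.

\subsection{The mean-square exponent}

Let $\cN\ne\R^n$ be a real $A$-invariant subspace, possibly $\{0\}$. Write $k(\cN)$ for its codimension and $t(\cN)$ for the trace of the map induced by $A$ on $\R^n/\cN$. The channels that act on this quotient are
\[
 I(\cN)=\{j:G_j\notin\cN\}.
\]
These data take finitely many values. For one input, the next formula is equivalent to the continuous-time form of the known signal-to-noise limit \cite{Elia,Braslavsky}. We prove the multichannel form that is needed here.

\begin{proposition}\label{prop:gamma}
If the columns of $G$ are nonzero, then
\begin{equation}\label{eq:gamma}
 \gamma_2(c)=\max_{\cN}\frac{2t(\cN)-\sum_{j\in I(\cN)}c_j^2}{k(\cN)} .
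\end{equation}
\end{proposition}
\begin{proof}
\emph{Lower bound.} Let $g>\gamma_2(c)$. Choose $T$ and inputs for the initial states $e_1,\dots,e_n$ such that the $n$ values of $\E_c|y_T|^2$ sum to less than $e^{gT}$. Let $\langle F\rangle$ be the sum of $\E_c\int_0^Te^{-gt}F_t\dd t$ over these $n$ solutions. Put $S=\langle yy\tp\rangle\succ0$, $N_j=\langle v_jy\tp\rangle$, and $R_j=\langle v_j^2\rangle$. It\^o's formula for $e^{-gt}y_ty_t\tp$ gives
\[
\begin{split}
 AS+SA\tp&+\sum_jc_j(G_jN_j+N_j\tp G_j\tp)\\
 &+\sum_jR_jG_jG_j\tp\prec gS .
\end{split}
\]
Change coordinates so that $S=I$. Cauchy--Schwarz then gives $|N_j|^2\le R_j$. Taking the trace against the orthogonal projector $\Pi$ onto $\cN^\perp$ yields
\[
 2t(\cN)+\sum_j\big(2c_jN_j\Pi G_j+R_j|\Pi G_j|^2\big)<gk(\cN).
\]
The $j$th summand is at least $-c_j^2$, and it vanishes for $j\notin I(\cN)$. Hence $g$ exceeds the right side of \eqref{eq:gamma}.

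\emph{Upper bound.} Replacing $A$ by $A-\frac g2I$ lowers both sides of \eqref{eq:gamma} by $g$. It therefore suffices to prove $\gamma_2(c)<0$ when
\begin{equation}\label{eq:cut}
 2t(\cN)<\sum_{j\in I(\cN)}c_j^2\quad\text{for every }\cN .
\end{equation}
Discard the channels with $c_j=0$. An uncontrollable mode with nonnegative real part would violate \eqref{eq:cut}, so $(A,G)$ is stabilizable. If no channel remains, $A$ is Hurwitz and we are done.

For weights $w_j>0$ and $\iota>0$, let $P=P(w,\iota)\succ0$ be the stabilizing solution of
\[
 A\tp P+PA-\sum_jw_j^{-1}PG_jG_j\tp P+\iota I=0 .
\]
We use three standard facts \cite{KS}. The matrix $P$ is continuous in $w$. The number $x_0\tp Px_0$ is the minimum of $\int_0^\infty(\iota|x|^2+\sum w_ju_j^2)\dd t$ for $\dot x=Ax+Gu$. The optimal closed-loop poles are the stable eigenvalues of the Hamiltonian matrix. As $\iota\downarrow0$, the spectrum of that matrix tends to $\{\pm\lambda_i\}$. Comparing the open-loop and closed-loop traces gives, for fixed $w$,
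\begin{equation}\label{eq:mirror}
 \lim_{\iota\downarrow0}\sum_jw_j^{-1}G_j\tp PG_j=2\sum_i(\re\lambda_i)_+ .
\end{equation}

Suppose that $G_j\tp PG_j\le c_j^2w_j$ for all $j$. Under the feedback $v_j=-c_jG_j\tp Py/(G_j\tp PG_j)$, the drift of $y\tp Py$ is
\begin{equation}\label{eq:knownlyap}
 y\tp(A\tp P+PA)y-\sum_j\frac{c_j^2(G_j\tp Py)^2}{G_j\tp PG_j}\le-\iota|y|^2 ,
\end{equation}
so $\gamma_2(c)<0$. It remains to find such weights.

For $w$ in the closed unit simplex, form the positive vector with entries $c_j^{-2}G_j\tp P(w+\iota\mathbf1,\iota)G_j$ and normalize it to have sum one. Brouwer's theorem gives a fixed point $w^\iota$. With $P^\iota=P(w^\iota+\iota\mathbf1,\iota)$, there is thus $\Lambda_\iota>0$ such that
\[
 G_j\tp P^\iota G_j=\Lambda_\iota c_j^2w_j^\iota\quad\text{for all }j .
\]
If some $\Lambda_\iota\le1$, the weights $w^\iota+\iota\mathbf1$ suffice. Suppose instead that every $\Lambda_\iota>1$. Let $w^\iota\to w$ along a sequence $\iota\downarrow0$, and put $I_0=\{j:w_j>0\}\ne\varnothing$.

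Let $\cN_0$ be the subspace reachable from the channels outside $I_0$, and let bars denote the quotient by $\cN_0$. The quotient is stabilizable by the channels in $I_0$. Let $\bar P$ be its Riccati solution for the weights $(w_j)_{j\in I_0}$ and a state weight $\iota'>0$. Apply the corresponding optimal feedback on $I_0$, and use the other channels to stabilize $A$ on $\cN_0$. The closed loop is block triangular and Hurwitz. Its cost bounds $P^\iota$ from above, and along the sequence only the channels in $I_0$ retain positive weight. Hence
\[
 c_j^2w_j\le\limsup G_j\tp P^\iota G_j\le\bar G_j\tp\bar P\bar G_j,\qquad j\in I_0 .
\]
Divide by $w_j$, sum, and let $\iota'\downarrow0$. By \eqref{eq:mirror},
\[
 0<\sum_{j\in I_0}c_j^2\le2\sum_i(\re\lambda_i(\bar A))_+ .
\]
Let $\cN\supset\cN_0$ be the preimage of the spectral subspace of $\bar A$ for $\re\lambda\le0$. Then $\cN\ne\R^n$, $I(\cN)\subset I_0$, and the right side above is $2t(\cN)$. This contradicts \eqref{eq:cut}.
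\end{proof}

\begin{remark}\label{rem:known}
A known plant with a known gain $\theta$ can be regulated in mean square by state feedback if and only if \eqref{eq:cut} holds with $c=\theta$. Necessity follows from Propositions~\ref{prop:nec} and~\ref{prop:gamma} with $\Theta=\{\theta\}$. Sufficiency follows from \eqref{eq:knownlyap}, since the sublinear terms add only $o(|x|^2)$ to the drift.
\end{remark}

\section{Sampled Cost-Feedback Controller}\label{secV}

In this section Assumptions~\ref{ass:model} and~\ref{ass:gain} hold, and \eqref{eq:criterion} is assumed for every element of $\cM$. A cost feedback does not depend on the state coordinates, so we express each plant in the basis $G_1,AG_1,\dots,A^{n-1}G_1$. Then $A$ is a companion matrix and is determined by its spectrum. We also close $\cM$ under sign changes of the columns of $G$, which do not affect $\gamma_p$. The resulting set is compact, satisfies Assumption~\ref{ass:model}, and has $G_1=\pm e_1$.

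\subsection{A finite library of inputs}

An input of \eqref{eq:aux} on $[0,T]$ is \emph{elementary} if it is constant on the intervals of a dyadic grid, and each value is a bounded Lipschitz function of $Z$ at the grid times up to the start of that interval. Elementary inputs are dense among the inputs of \eqref{eq:aux} in $L^p(\dd t\times\Prob_c)$. They therefore give the same infimum in $M_T$.

\begin{lemma}\label{lem:library}
There are an integer $T$ and a finite set $\cV$ of elementary inputs such that
\begin{equation}\label{eq:library}
 \min_{v\in\cV}\E_c|y_T|^p\le\tfrac1{16}e^{TJ(c)}
\end{equation}
for all $(A,G,H)\in\cM$, $|\xi|=1$, and $c\in\conv\Theta$.
\end{lemma}
\begin{proof}
For elementary $v$, the quantity $\E_c|y_T|^p=\E_0[e^{\ell_c}|y_T|^p]$ is continuous in $(A,G,\xi,c)$. Thus $F_T=e^{-TJ}M_T$ is upper semicontinuous on the compact set $\cM\times\conv\Theta$. By \eqref{eq:criterion}, the open sets $\{F_T<1-1/k\}$, with $T,k$ positive integers, cover that set. Take a finite subcover and a large common multiple $T$ of its horizons. By \eqref{eq:submult}, $F_T<1/16$ everywhere.

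Each $(A,G,\xi,c)$ now has an elementary input with $\E_c|y_T|^p<e^{TJ(c)}/16$. This inequality persists on a neighborhood, and a second finite subcover gives $\cV$.
\end{proof}

Fix $T$ and $\cV$. The \emph{library input} for $(A,G,\xi,c)$ is a minimizer in \eqref{eq:library}. From now on $\ell_\vartheta(z)=\ell_\vartheta(T,z)$.

\subsection{Tempered gain weights}

For a finite $\Theta_0\subset\Theta$, a positive probability vector $\pi$ on $\Theta_0$, and $\delta,\mu\in(0,1)$, define
\[
\begin{aligned}
 \psi(z)&=\delta^{-1}\log\sum_{\vartheta\in\Theta_0}\pi(\vartheta)e^{\delta\ell_\vartheta(z)},\\
 \cT(\pi,z)(\vartheta)&=(1-\mu)\pi(\vartheta)e^{\delta(\ell_\vartheta(z)-\psi(z))}+\mu/|\Theta_0| .
\end{aligned}
\]
This is Bayes' rule with the likelihood raised to the power $\delta$, followed by mixing with the uniform distribution. Put
\[
 w_\vartheta(z)=\Big(\frac{\pi(\vartheta)}{\cT(\pi,z)(\vartheta)}\Big)^{1/\delta},\qquad
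 \bar w=\Big(\frac{|\Theta_0|}\mu\Big)^{1/\delta}.
\]
Then $w_\vartheta\le\bar w$, and $w_\vartheta$ is Lipschitz in $z$ uniformly in $\pi$. The next lemma shows that, on average, either the state contracts or the weight of the true gain grows.

\begin{lemma}\label{lem:temper}
There are $\delta,\mu,\nu\in(0,1)$ and a finite $\nu$-net $\Theta_0\subset\Theta$, invariant under sign changes, with the following property. Let $\pi$ have mean $c$, and let $y$ solve \eqref{eq:aux} with the library input for $(A,G,\xi,c)$. If $\theta\in\Theta$, $\vartheta\in\Theta_0$, and $|\theta-\vartheta|\le\nu$, then
\begin{equation}\label{eq:ideal}
 \E_\theta\big[w_\vartheta(Z_T)|y_T|^p\big]\le\tfrac14 .
\end{equation}
\end{lemma}
\begin{proof}
Once $\delta$ is fixed, we choose $\mu$ with $(1-\mu)^{-1/\delta}=2$. Then $w_\vartheta\le2e^{\psi-\ell_\vartheta}$, so the left side of \eqref{eq:ideal} is at most twice
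\begin{equation}\label{eq:tilted}
 \E_0\big[e^{(\psi+\ell_\theta-\ell_\vartheta)(Z_T)}|y_T|^p\big].
\end{equation}
Let $\bar\theta=\max_\Theta|\theta|$. The exponent is at most $3\bar\theta|Z_T|+\bar\theta^2T$ for every $\delta$, $\Theta_0$, and $\pi$. The library inputs are bounded, so all moments of $y_T$ are uniformly bounded. Hence there is $R$ such that $\{|Z_T|>R\}$ contributes at most $1/32$ to \eqref{eq:tilted}.

For $|z|\le R$, all the log-likelihoods are bounded in modulus by $L=\bar\theta R+\bar\theta^2T$. Hoeffding's lemma states that $\log\E e^{\delta U}\le\delta\E U+\delta^2L^2/2$ when $|U|\le L$. Together with \eqref{eq:meanlog}, it gives
\[
 \psi+\ell_\theta-\ell_\vartheta\le\ell_c-TJ(c)+\tfrac12\delta L^2+\nu(R+\bar\theta T).
\]
Choose $\delta,\nu$ so that the last two terms sum to at most $\log(3/2)$. By \eqref{eq:library}, the event $\{|Z_T|\le R\}$ contributes at most $3/32$. Thus \eqref{eq:tilted} is at most $1/8$.
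\end{proof}

\subsection{Reconstruction from the cost}

Lemma~\ref{lem:temper} uses the model, the state, and $Z$. We now recover them approximately, up to signs, when the state is large.

\begin{lemma}\label{lem:large}
Fix a plant with principal part in $\cM$, and fix $K,T'>0$ and $q\ge2$. Suppose that $|X_0|\le Kr$ and $|u_t|\le Kr$ on $[0,T']$. Let $X^\circ$ solve $\dd X^\circ=AX^\circ\dd t+GD(u)\dd Z$ from $X_0$. As $r\to\infty$,
\[
\begin{aligned}
 \big\|\sup\nolimits_{t\le T'}|X_t-X_t^\circ|\big\|_q&=o(r),\\
 \big\|\sup\nolimits_{t\le T'}|Y_t-(X_t^\circ)\tp HX_t^\circ|\big\|_q&=o(r^2),
\end{aligned}
\]
uniformly in $X_0$, $u$, and $\theta\in\Theta$. For large $r$, $\|\sup_{t\le T'}|X_t|\|_q\le Cr$, where $C$ depends only on $K,T',q,\cM,\Theta$.
\end{lemma}
\begin{proof}
For every $\iota>0$ there is $L_\iota$ with $|f(x)-Ax|+\|\Sigma(x)\|\le\iota|x|+L_\iota$ and $|h(x)-x\tp Hx|\le\iota|x|^2+L_\iota$. For $r\ge L_1$, the BDG and Gr\"onwall inequalities give the last assertion for every $q$. Insert this bound into the equation for $X-X^\circ$ and into the cost remainder. Then let $r\to\infty$ and $\iota\downarrow0$.
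\end{proof}

A \emph{pause} is an interval on which $u=0$. Put $Q_t=e^{A\tp t}He^{At}$. Let $l_i$ be the left eigenvectors dual to the $\varphi_i$, and let $h_{ik}=\varphi_i\tp H\varphi_k$. Then
\begin{equation}\label{eq:Q}
 Q_t=\sum_{i,k}h_{ik}e^{(\lambda_i+\lambda_k)t}\,l_il_k\tp .
\end{equation}

\begin{lemma}\label{lem:pause}
For every $\varsigma>0$ there are finitely many times $t_l\in[-\varsigma,0]$ and a constant $C_\varsigma$ with the following property. From numbers $Y_l$ and a trial model $(\hat A,\hat G,\hat H)\in\cM$, one can compute $\hat x$ such that, for all $x$ and all $(A,G,H)\in\cM$,
\[
\begin{split}
 \min_\pm|\hat x\mp x|^2\le{}&C_\varsigma\max_l|Y_l-x\tp Q_{t_l}x|\\
 &+C_\varsigma(\|\hat A-A\|+\|\hat H-H\|)|x|^2 .
\end{split}
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Q} and Assumption~\ref{ass:model}, the matrices $Q_t$, $t\in[-\varsigma,0]$, span the symmetric matrices. By compactness, one finite set of times does so throughout $\cM$, with a uniform bound $\|S\|_F\le C\max_l|\tr(Q_{t_l}S)|$ for symmetric $S$. Let $\hat x$ minimize $\max_l|Y_l-\hat x\tp\hat Q_{t_l}\hat x|$, where $\hat Q$ is formed from the trial model. Then
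\[
 \|\hat x\hat x\tp-xx\tp\|_F\le2C\max_l|Y_l-x\tp\hat Q_{t_l}x| .
\]
Apply \eqref{eq:outer} and the Lipschitz dependence of $Q_t$ on $(A,H)$.
\end{proof}

\begin{lemma}\label{lem:ident}
For every $\kappa\in(0,1/4)$ there is an experiment of fixed duration $\tau\le1$ with the following properties. It uses finitely many cost samples and a piecewise constant input with $|u_t|\le\rho:=(Y_0)_+^{1/2}$. It returns $(\hat A,\hat G,\hat H)\in\cM$ and $\hat x$ with $|\hat x|\le K_0\rho$, where $K_0$ depends only on $\cM$. For each plant and all sufficiently large $|X_0|$, with probability at least $1-\kappa$ there are signs $s_0,\dots,s_m$ such that
\begin{equation}\label{eq:success}
\begin{aligned}
 \|\hat A-A\|+\|\hat H-H\|+\sum\nolimits_j|\hat G_j-s_jG_j|&\le\kappa,\\
 |X_\tau-X_0|+|\hat x-s_0X_\tau|&\le\kappa|X_0| .
\end{aligned}
\end{equation}
The experiment depends only on $\kappa$, $\cM$, and $\Theta$.
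\end{lemma}

The proof is given in the Appendix.

\subsection{The feedback law}

The remaining parameters are $\eps\in(0,1)$, a dyadic step $\Delta\le1/2$ that refines the grids of $\cV$, and $\kappa$. For $a\in\R^m$, let $[a]$ be obtained by replacing each entry of modulus less than $\Delta^{1/4}$ by $\Delta^{1/4}$. To \emph{orient} a vector by another means to change its sign if their inner product is negative.

The controller runs in cycles of length $\tau+T$. Between cycles it stores weights $\pi$ and reference vectors $\bar x,\bar G_1,\dots,\bar G_m$. Initially the weights are uniform and the references are zero. Each cycle has four steps.
\begin{enumerate}
\item Run the experiment of Lemma~\ref{lem:ident}. Orient $\hat x$ by $\bar x$ and each $\hat G_j$ by $\bar G_j$. Reset the clock, and set $\hat x_0=\hat x$, $r=|\hat x|$, and $\hat Z_0=0$. If $r=0$, stop.
\item Let $c$ be the mean of $\pi$ and $\xi=\hat x_0/r$. Let $v$ be the library input for $(\hat A,\hat G,\xi,c)$.
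\item For each $t_i=i\Delta<T$, apply
\[
 u_t=ra_i,\qquad a_i=[v_{t_i}(\hat Z)],
\]
on $[t_i,t_{i+1}-\Delta^2)$, and pause until $t_{i+1}$. Compute $\hat x_{i+1}$ from cost samples in this pause by Lemma~\ref{lem:pause}, and orient it by $\hat x_i$. Set
\begin{equation}\label{eq:Zhat}
 \hat Z_{t_{i+1}}=\hat Z_{t_i}+D(ra_i)^{-1}\hat G^\dagger(\hat x_{i+1}-e^{\hat A\Delta}\hat x_i).
\end{equation}
If $|\hat x_{i+1}|\le\eps r$, stop.
\item At time $T$, replace $\pi$ by $\cT(\pi,\hat Z_T)$, $\bar x$ by the latest state estimate, and $\bar G_j$ by $\hat G_j$.
\end{enumerate}
To \emph{stop} means to apply $u=0$ and freeze the estimates until time $T$, and then to carry out step 4.

\section{Stochastic Regulation and the Exact Threshold}\label{secVI}

\subsection{Contraction over one cycle}

We retain the hypotheses of Section~\ref{secV} in this subsection. Fix a plant, its gain $\theta$, and $\vartheta\in\Theta_0$ with $|\theta-\vartheta|\le\nu$. At the boundary of a cycle, call the references \emph{aligned} if there are signs $s_0,\dots,s_m$ with
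\[
 s_0\bar x\tp X>\tfrac12|\bar x||X|,\qquad
 s_j\bar G_j\tp G_j>\tfrac12|\bar G_j||G_j| .
\]
These signs are unique. With $S=\diag(s_0s_1,\dots,s_0s_m)$, define
\begin{equation}\label{eq:V}
 V=\begin{cases}\pi(S\vartheta)^{-1/\delta}|X|^p,&\text{if the references are aligned},\\
 \bar w|X|^p,&\text{otherwise}.\end{cases}
\end{equation}
All weights are at least $\mu/|\Theta_0|$, so $|X|^p\le V\le\bar w|X|^p$.

\begin{proposition}\label{prop:cycle}
The parameters $\eps,\Delta,\kappa$ can be chosen, depending only on $p,\cM,\Theta$, so that the following holds. For each plant with principal part in $\cM$ there is $C_1$ such that the values $V,V^+$ at the start and end of any cycle satisfy
\[
 \E_\theta[V^+\mid\text{the past}]\le\tfrac12V+C_1 .
\]
\end{proposition}
\begin{proof}
Condition on the past, and let $X^-$ be the state at the start of the cycle. Throughout the cycle $|u|\le K\rho$, with $K$ independent of $\eps,\Delta,\kappa$. Hence $\E V^+$ is bounded when $X^-$ is bounded. It suffices to prove $\E V^+\le V/2$ for large $|X^-|$. Constants $C$ below do not depend on $\eps,\Delta,\kappa$ or the plant.

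\emph{Step 1: Normalization.} Suppose that \eqref{eq:success} holds, and let $s_0,\dots,s_m$ be its signs after orientation. If the old references were aligned and $\kappa$ is small, these are the signs of that alignment. In either case, with $S$ formed from these signs,
\begin{equation}\label{eq:start}
 \pi(S\vartheta)^{-1/\delta}r^p\le(1+\kappa)^pV .
\end{equation}
Condition also on the experiment, and use the reset clock. Put
\[
 y=s_0X/r,\qquad a=u/r,\qquad\tilde Z_t=S(Z_t-Z_0).
\]
The process $\tilde Z$ is a Brownian motion with drift $S\theta\in\Theta$. Let $\bar y$ solve
\[
 \dd\bar y=\hat A\bar y\,\dd t+\hat GD(a)\dd\tilde Z,\qquad\bar y_0=\xi .
\]
Define
\[
 \cE=\sup_{t\le T}|y_t-\bar y_t|+\max_i\min_\pm|\hat x_i/r\mp y_{t_i}|,
\]
where the maximum is over the estimates computed in step 3 of the controller. The input term in the equation for $y$ is $\sum_js_jG_ja_j\dd\tilde Z_j$. Thus \eqref{eq:success} and Lemmas~\ref{lem:large} and~\ref{lem:pause} give $\E\cE\le C_\Delta\sqrt\kappa+o(1)$ as $|X^-|\to\infty$, with $C_\Delta$ independent of $\kappa$ and the plant.

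Take $\Delta^2\le\eps/16$, and let
\[
 \cG=\{\cE\le\Delta^2\}\cap\Big\{\max_i|\bar y_{t_{i+1}}-\bar y_{t_i}|\le\eps/4\Big\}.
\]
Each increment of $\bar y$ has fourth moment at most $C\Delta^2$. Therefore
\begin{equation}\label{eq:bad}
 \Prob(\cG^c)\le C\Delta\eps^{-4}+C_\Delta\Delta^{-2}\sqrt\kappa+o(1).
\end{equation}

\emph{Step 2: The orientation is preserved.} We claim that on $\cG$ every computed estimate satisfies
\begin{equation}\label{eq:track}
 |\hat x_i/r-y_{t_i}|\le\cE .
\end{equation}
This holds for $i=0$. Suppose it holds for $i$ and the controller has not stopped, so that $|\hat x_i|/r>\eps$. One of the vectors $\pm\hat x_{i+1}/r$ lies within $\cE$ of $y_{t_{i+1}}$. That vector lies within $\eps/4+4\cE\le\eps/2$ of $\hat x_i/r$. It therefore has positive inner product with $\hat x_i$ and is the one selected. This proves \eqref{eq:track}.

If the controller stops at $t_i$, then on $\cG$ we have $|\bar y_{t_i}|\le2\eps$, and hence $|y_T|\le C\eps$. Let $\cG'$ be the part of $\cG$ on which it never stops. On $\cG'$ the last estimate has relative error less than $1/16$. For small $\kappa$, the new references are then aligned with the signs $s_0,\dots,s_m$. Since $\|y_T\|_{2p}\le C$ and $\pi(S\vartheta)\le1$,
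\begin{equation}\label{eq:three}
\begin{split}
 \frac{\E V^+}{\pi(S\vartheta)^{-1/\delta}r^p}\le{}&\E\big[w_{S\vartheta}(\hat Z_T)|y_T|^p;\cG'\big]\\
 &+C\bar w\eps^p+C\bar w\,\Prob(\cG^c)^{1/2}.
\end{split}
\end{equation}

\emph{Step 3: The gain process is recovered.} On $\cG$, \eqref{eq:track} gives $|\hat x_i/r-\bar y_{t_i}|\le2\Delta^2$. Substitute the equation for $\bar y$ into \eqref{eq:Zhat}. The increment of $\hat Z$ then differs from that of $\tilde Z$ by three terms. The first is the increment of $\tilde Z$ over the pause. The second is
\[
 D(a_i)^{-1}\hat G^\dagger\int_{t_i}^{t_{i+1}-\Delta^2}\big(e^{\hat A(t_{i+1}-t)}-I\big)\hat GD(a_i)\dd\tilde Z_t ,
\]
whose $L^1$ norm is at most $C\Delta^{5/4}$, because $\|D(a_i)^{-1}\|\le\Delta^{-1/4}$. The third comes from the estimation errors and is at most $C\Delta^{7/4}$.

There are $T/\Delta$ steps. The pauses have total length $T\Delta$, so the largest partial sum of the first terms has $L^1$ norm at most $C\Delta^{1/2}$. Taking the maximum over the computed values, we obtain
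\begin{equation}\label{eq:Zerr}
 \E\Big[\max_i|\hat Z_{t_i}-\tilde Z_{t_i}|;\cG\Big]\le C\Delta^{1/4}.
\end{equation}

Let $a'$ equal $a$ until the controller stops and $v(\tilde Z)$ afterwards. Let $y'$ and $y^*$ solve the equation for $\bar y$ with inputs $a'$ and $v(\tilde Z)$, respectively. Both inputs are bounded, and $v$ is Lipschitz. By \eqref{eq:Zerr} and the BDG inequality,
\[
\begin{split}
 \E|y_T'-y_T^*|^p&\le C\,\E\int_0^T|a_t'-v_t(\tilde Z)|\dd t\\
 &\le C\big(\Delta^{1/4}+\Prob(\cG^c)\big).
\end{split}
\]
On $\cG'$ we have $|y_T-y_T'|\le\Delta^2$. The function $w_{S\vartheta}$ is bounded and Lipschitz. Hence the first term on the right of \eqref{eq:three} is at most $\E[w_{S\vartheta}(\tilde Z_T)|y_T^*|^p]$ plus an error that tends to zero with $\Delta+\Prob(\cG^c)$, uniformly in the other data. This expectation is at most $1/4$, by Lemma~\ref{lem:temper} applied to the trial model and the gain $S\theta$.

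\emph{Step 4: Choice of parameters.} Choose $\eps$ with $C\bar w\eps^p\le1/16$. Using \eqref{eq:bad}, choose $\Delta$ and then $\kappa$ so that the other errors in \eqref{eq:three} total at most $1/16$ for large $|X^-|$. The right side of \eqref{eq:three} is then at most $3/8$.

By Cauchy--Schwarz and Lemma~\ref{lem:large}, the event that \eqref{eq:success} fails contributes at most $C\bar w\sqrt\kappa\,|X^-|^p$ to $\E V^+$. With \eqref{eq:start},
\[
 \E V^+\le\big(\tfrac38(1+\kappa)^p+C\bar w\sqrt\kappa\big)V .
\]
Decreasing $\kappa$ makes the factor at most $1/2$. Only the required size of $|X^-|$ depends on the plant.
\end{proof}

\subsection{The regulation criterion}

\begin{theorem}\label{thm:main}
Let $p\ge2$, and let $\cM$ and $\Theta$ satisfy Assumptions~\ref{ass:model} and~\ref{ass:gain}. For plants satisfying Assumption~\ref{ass:plant}, the following are equivalent.
\begin{enumerate}
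\item[(a)] One cost feedback regulates, in the $p$th moment, every plant with principal part in $\cM$ and gain in $\Theta$.
\item[(b)] For each element of $\cM$, some plant with that principal part is regulated in the $p$th moment for all $\theta\in\Theta$ by a state feedback designed for that plant.
\item[(c)] For each element of $\cM$, $\gamma_p(c)<J(c)$ for all $c\in\conv\Theta$.
\end{enumerate}
In (a), the input can be taken piecewise constant, the cost can be sampled on a fixed periodic schedule, and the rate $\lambda$ in \eqref{eq:reg} can be the same for all plants.
\end{theorem}
\begin{proof}
For a given plant, a cost feedback is also a state feedback, so (a) implies (b). Proposition~\ref{prop:nec} shows that (b) implies (c).

Assume (c), and use the controller of Section~\ref{secV}. Its input is piecewise constant, and $f,\Sigma$ are locally Lipschitz with linear growth. The closed loop therefore has a unique global strong solution. After $k$ cycles, Proposition~\ref{prop:cycle} gives
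\[
 \E_\theta V_k\le2^{-k}\bar w|x_0|^p+2C_1 .
\]
During the next cycle, $|u_t|^p\le C(1+V_k)$, where $C$ may now depend on the plant. The linear growth estimate then gives $\E_\theta(|X_t|^p+|u_t|^p)\le C(1+\E_\theta V_k)$ on that cycle. Definition~\ref{def:reg} holds with $\lambda=(\log2)/(\tau+T)$.
\end{proof}

\subsection{Explicit thresholds}

Suppose that $\Theta$ contains a point $\ut$ with $0\le\ut_j\le|\theta_j|$ for all $\theta\in\Theta$ and all $j$. This is the case when the channels are separately uncertain, that is, when $\Theta$ is a product set.

\begin{theorem}\label{thm:explicit}
Let $p=2$, let the hypotheses of Theorem~\ref{thm:main} hold, and let $\Theta$ contain such a point $\ut$. Then statements (a)--(c) hold if and only if, for every element of $\cM$ and every $A$-invariant $\cN\ne\R^n$,
\begin{equation}\label{eq:explicit}
 \frac12\sum_{j\in I(\cN)}\ut_j^2>
 \begin{cases}2t(\cN),&k(\cN)=1,\\ t(\cN),&k(\cN)\ge2.\end{cases}
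\end{equation}
\end{theorem}
\begin{proof}
Under a distribution on $\Theta$ with mean $c$, coordinate $j$ has variance at least $(\ut_j^2-c_j^2)_+$. Hence
\[
 J(c)\ge\tfrac12\sum_j(\ut_j^2-c_j^2)_+ .
\]
Equality holds on the box $|c_j|\le\ut_j$, whose vertices belong to $\Theta$. Clipping $c$ to this box therefore does not increase $J$. By \eqref{eq:gamma}, it does not decrease $\gamma_2$. Thus \eqref{eq:criterion} is equivalent to
\[
 \frac{2t(\cN)-\sum_{j\in I(\cN)}c_j^2}{k(\cN)}-\frac12\sum_j(\ut_j^2-c_j^2)<0
\]
for all $\cN$ and all $c$ in the box.

The coefficient of $c_j^2$ on the left is $\frac12$ for $j\notin I(\cN)$, and $\frac12-1/k(\cN)$ for $j\in I(\cN)$. If $k(\cN)\ge2$, the maximum is attained at $c=\ut$. If $k(\cN)=1$, it is attained with $c_j=0$ on $I(\cN)$ and $c_j=\ut_j$ elsewhere. Substitution gives \eqref{eq:explicit}.
\end{proof}

Invariant subspaces of codimension one are the kernels of real left eigenvectors. By Remark~\ref{rem:known}, the factor two for these subspaces is the only difference between \eqref{eq:explicit} and the condition for a fully known plant with a measured state.

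\begin{corollary}\label{cor:single}
In Theorem~\ref{thm:explicit}, let $m=1$ and $\ut>0$. Then \eqref{eq:explicit} is equivalent to
\begin{equation}\label{eq:single}
 \frac{\ut^2}2>\max\Big\{\sum_i(\re\lambda_i)_+,\ 2\max_i\re\lambda_i\Big\}.
\end{equation}
If $f$ is odd and $\Sigma,h$ are even, \eqref{eq:single} remains necessary for mean-square regulation by cost feedback even when the plant and its gain $\theta=\ut$ are known exactly.
\end{corollary}
\begin{proof}
Controllability gives $I(\cN)=\{1\}$ for every $\cN$. The traces $t(\cN)$ are the sums over nonempty sets of eigenvalues that are closed under conjugation. A real eigenvalue $\lambda$ alone contributes $2\lambda$ to the right side of \eqref{eq:explicit}, and a conjugate pair contributes $2\re\lambda$. No trace exceeds $\sum_i(\re\lambda_i)_+$, and this sum is a trace if it is positive. This proves the equivalence.

Under the stated symmetry, replacing $(x_0,Z,B)$ by $(-x_0,-Z,-B)$ replaces $X$ by $-X$ and leaves $Y$ and $u$ unchanged. A cost feedback that regulates for the gain $\ut$ thus also regulates for $-\ut$. Apply Theorem~\ref{thm:explicit} to this one principal part with $\Theta=\{\pm\ut\}$.
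\end{proof}

The second term in \eqref{eq:single} matters only when one real pole exceeds the sum of the real parts of all other unstable poles. If the rightmost poles are a complex pair, for example, the threshold equals that of a known plant with a measured state.

\begin{corollary}\label{cor:scalar}
Let $n=m=1$, $A=a>0$, $p\ge2$, and $\ut=\min_\Theta|\theta|$. Then the statements of Theorem~\ref{thm:main} hold if and only if $p<\ut^2/(2a)$. With the gain $\ut$ known and the state measured, regulation in the $p$th moment is possible if and only if $p<1+\ut^2/(2a)$.
\end{corollary}
\begin{proof}
Take $G=1$. The drift of $|y|^p$ in \eqref{eq:aux} is
\[
 p|y|^{p-2}\big(ay^2+cyv+\tfrac12(p-1)v^2\big).
\]
It is minimized by $v=-cy/(p-1)$. Hence
\[
 \gamma_p(c)=pa-\frac{pc^2}{2(p-1)} .
\]
As in Theorem~\ref{thm:explicit}, it suffices to consider $|c|\le\ut$, where $J(c)=(\ut^2-c^2)/2$. There $\gamma_p-J$ is largest at $c=0$, which gives $pa<\ut^2/2$.

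For a known gain, Proposition~\ref{prop:nec} requires $\gamma_p(\ut)<0$. If this holds, the same linear feedback regulates \eqref{eq:plant}, because the sublinear terms add only $o(|x|^p)$ to the drift of $|X|^p$.
\end{proof}

\section{Actuator Noise in a Hydrodynamic Saddle Trap}\label{secVII}

Adding a gain fluctuation of amplitude $\beta>0$ to the unstable axis of the trap in \cite{Source} gives
\begin{equation}\label{eq:trap}
 \dd x_t=(ax_t+d)\dd t+u_t(b\,\dd t+\beta\,\dd W_t)+\sigma\,\dd B_t .
\end{equation}
Here $a>0$ is the strain rate, $d$ is the offset, and the sign of $b$ is unknown. For an asymptotically quadratic axial cost, Corollary~\ref{cor:scalar} shows that mean-square regulation is possible exactly when $4a\beta^2<b^2$. With a known sign and a measured position, the condition is $2a\beta^2<b^2$.

The planar trap of \cite{Source} has a bounded optical score and an uncontrolled stable axis, so it lies outside Assumptions~\ref{ass:plant} and~\ref{ass:model}. The change-of-gain argument nevertheless limits its capture probability. The next bound holds for any measurement and needs no moment condition on the input.

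\begin{proposition}\label{prop:trap}
Let $|x_0|<L$ and $ax_0+d\ne0$, and let $\tau_L$ be the exit time of \eqref{eq:trap} from $(-L,L)$. Put
\[
 \theta=\frac{|b|}\beta,\qquad q=\frac{|ax_0+d|}{2(aL+|d|)},\qquad T_0=\frac1a\log\frac1q .
\]
For every $\sigma\ge0$ and every controller that does not depend on the sign of $b$, one of the two signs gives
\[
 \Prob\{\tau_L\le T_0\}\ge q^{\max\{1,\,\theta^2/(2a)\}}.
\]
\end{proposition}
\begin{proof}
Under $\Prob_0$, the process $e^{-at}(ax_t+d)$ stopped at $\tau_L$ is a bounded martingale. Hence
\[
 2q\le\E_0[e^{-a\tau_L};\tau_L\le T_0]+e^{-aT_0},
\]
so the expectation on the right is at least $q$. The average of the exit probabilities for the two signs is
\[
 \E_0\big[\cosh(\theta Z_{\tau_L})e^{-\theta^2\tau_L/2};\tau_L\le T_0\big]
 \ge q\,e^{-(\theta^2/2-a)_+T_0}.
\]
The right side is the stated bound.
\end{proof}

For $\beta=0$, the capture failure probability in \cite{Source} is exponentially small in $\sigma^{-2}$. For any $\beta>0$, Proposition~\ref{prop:trap} shows that it stays bounded away from zero as $\sigma\downarrow0$. With the values $a=|b|=1$, $d=0.25$, $x_0=0.2$, and $L=1.8$ used there, and with $\beta=0.5$, the lower bound exceeds $0.012$.

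\section{Conclusion}\label{secVIII}

An exact limit was obtained for regulation from cost measurements through noisy actuators of unknown direction. For asymptotically linear plants whose principal parts lie in a known compact set and satisfy generic conditions, the missing model and the missing state measurement do not move this limit. The unknown direction does. In mean square, it doubles the signal-to-noise ratio required by each real pole taken alone. A controller that samples the cost at a finite rate and acts on tempered gain weights regulates every plant family that satisfies the strict threshold inequalities. The exact limits for superlinear drifts, for resonant principal parts, and for a prescribed sampling rate are not determined here.

\appendices
\section{Identification from Cost Samples}

We prove Lemma~\ref{lem:ident}. The input is $u=\rho a(t)$, where $a$ is a fixed schedule with values in $\{0,e_1,\dots,e_m\}$. For large $|X_0|$, the ratio $\rho/|X_0|$ lies between positive constants that depend only on $\cM$. Let
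\[
 \dd y=Ay\,\dd t+GD(a)\dd Z,\qquad y_0=X_0/\rho .
\]
By Lemma~\ref{lem:large}, the samples $Y_t/\rho^2$ differ from $y_t\tp Hy_t$ by errors that tend to zero in probability as $|X_0|\to\infty$. Whenever a formula below is undefined, the experiment returns a fixed element of $\cM$ and $\hat x=0$.

Choose $\tau\le1$ so small that $|X_\tau-X_0|\le\kappa|X_0|/2$ with probability at least $1-\kappa/4$, for every such schedule and large $|X_0|$. The interval $[\tau/2,\tau]$ is a pause, from which $\hat x$ is computed by Lemma~\ref{lem:pause}. Put $K_0=3\max_\cM\lambda_{\min}(H)^{-1/2}$, and replace $\hat x$ by zero if $|\hat x|>K_0\rho$. For large $|X_0|$, this does not affect an estimate that satisfies \eqref{eq:success}.

It now suffices to estimate $A$, $H$, and each $G_jG_j\tp$ during $[0,\tau/2]$, with any prescribed accuracy and failure probability. The trial model is then the element of $\cM$ that best fits these estimates, and \eqref{eq:outer} recovers its columns up to sign.

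\emph{Excitation.} By controllability, the left eigenvectors can be normalized by $l_i\tp e_1=1$. By compactness, the eigenvectors are bounded, the sums $\lambda_i+\lambda_k$ are uniformly separated, and the $h_{ik}$ are bounded away from zero. The modal coordinates $z_i=l_i\tp y$ satisfy
\begin{equation}\label{eq:modal}
 \dd z_i=\lambda_iz_i\dd t+\sum_jg_{ij}a_j\dd Z_j,\qquad g_{ij}=l_i\tp G_j .
\end{equation}
Apply $a=e_1$ on $[0,\tau/6]$. Each $\re z_i(\tau/6)$ is Gaussian, with bounded mean and with variance between positive constants. For small $\eta>0$, the event
\[
 \eta\le|z_i(\tau/6)|\le1/\eta\quad\text{for all }i
\]
therefore has probability as close to one as desired. We work on this event. The data $(A,H,y_{\tau/6})$ then lie in a fixed compact set.

\emph{The matrix $A$.} Pause on $[\tau/6,\tau/3]$. By \eqref{eq:Q}, the cost $y\tp Hy$ on any pause is a sum of $N=n(n+1)/2$ exponentials with exponents $\lambda_i+\lambda_k$. Its coefficients are $\alpha_{ii}$ and $2\alpha_{ik}$, $i<k$, where
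\[
 \alpha_{ik}=h_{ik}z_iz_k .
\]
On the present pause these coefficients are all nonzero. Take $2N$ equally spaced samples. Choose the spacing $\varsigma_0$ so small that $\lambda\mapsto e^{\lambda\varsigma_0}$ is injective on a disc containing all possible exponents. By the Vandermonde determinant, two data sets with the same samples have the same exponents.

The exponents determine the spectrum. Indeed, with $P_l=\sum_i\lambda_i^l$ and $l\ge1$,
\[
 \sum_{i\le k}(\lambda_i+\lambda_k)^l=(n+2^{l-1})P_l+\frac12\sum_{j=1}^{l-1}\binom ljP_jP_{l-j},
\]
which determines $P_1,\dots,P_n$ recursively. The samples therefore determine the companion matrix $A$. By compactness, $A$ is a uniformly continuous function of the exact samples. A best fit over the compact data set gives an estimate whose error tends to zero in probability as $|X_0|\to\infty$.

\emph{The matrices $H$ and $G_jG_j\tp$.} Given $A$, $N$ equally spaced samples in a short pause determine all $\alpha_{ik}$ at the end of that pause, by Vandermonde inversion. Starting at $\tau/3$, alternate pauses and pulses of length $\varsigma$, beginning and ending with a pause. Use $q$ pulses $a=e_j$ for each channel $j$, with $(2qm+1)\varsigma\le\tau/6$. The input is zero for the rest of the experiment.

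Fix a channel $j$. Let $\zeta_l$ be the increment of $Z_j$ over its $l$th pulse. Let $\partial_l\alpha_{ii}$ be the change of $\alpha_{ii}$ between the ends of the adjacent pauses. For fixed $q$ and $\varsigma\downarrow0$, \eqref{eq:modal} gives
\[
 \partial_l\alpha_{ii}=2h_{ii}z_ig_{ij}\zeta_l+O_\Prob(\varsigma).
\]
Here and below, $z$ and $\alpha$ are evaluated at the end of the first of these pauses, and the remainders are uniform over $\cM$, $\Theta$, and $y_0$. Consequently,
\[
\begin{split}
 &\frac{\alpha_{ik}}{4q\varsigma\,\alpha_{ii}\alpha_{kk}}\sum_{l=1}^q\partial_l\alpha_{ii}\,\partial_l\alpha_{kk}\\
 &\qquad=h_{ik}g_{ij}g_{kj}\,\frac1{q\varsigma}\sum_{l=1}^q\zeta_l^2+O_\Prob(\sqrt\varsigma).
\end{split}
\]
The $\zeta_l$ are independent Gaussian variables with mean $\theta_j\varsigma$ and variance $\varsigma$. Choosing $q$ large and then $\varsigma$ small, the left side estimates $h_{ik}g_{ij}g_{kj}$ with any prescribed accuracy and failure probability.

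Since $G_1=\pm e_1$, we have $g_{i1}g_{k1}=1$. The first channel thus gives $h_{ik}$, and division gives $g_{ij}g_{kj}$ for the others. Finally,
\[
 H=\sum_{i,k}h_{ik}l_il_k\tp,\qquad
 G_jG_j\tp=\sum_{i,k}g_{ij}g_{kj}\varphi_i\varphi_k\tp .
\]
With the schedule fixed, these formulas are continuous in $A$ and the samples near their exact values. They do not depend on the labeling of the eigenvalues. Using the estimated $A$ and the measured samples therefore adds an error that tends to zero in probability as $|X_0|\to\infty$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{KrsticWang} M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{Durr} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol.~49, 2013.
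\bibitem{ScheinkerKrstic} A.~Scheinker and M.~Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{GuayAtta} M.~Guay and K.~T. Atta, ``Dual mode extremum-seeking control via Lie-bracket averaging approximations,'' in \emph{Proc. American Control Conf.}, 2018.
\bibitem{Nussbaum} R.~D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol.~3, 1983.
\bibitem{Martensson} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
\bibitem{LiuKrstic} S.-J. Liu and M.~Krsti\'c, \emph{Stochastic Averaging and Stochastic Extremum Seeking}. Springer, 2012.
\bibitem{Scheinker2026} A.~Scheinker, ``Gradient-free sampling from generative models via stochastic bounded extremum seeking,'' arXiv:2610.04568, 2026.
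\bibitem{Abdelgalil} M.~Abdelgalil, M.~Krsti\'c, and J.~I. Poveda, ``Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds,'' arXiv:2609.38069, 2026.
\bibitem{Source} M.~Guay, S.~Wang, E.~Z. Cao, and S.~Damjanovic, ``Dual-mode extremum seeking for a class of unknown controlled diffusions,'' arXiv:2611.18923, 2026.
\bibitem{Willems} J.~L. Willems and J.~C. Willems, ``Feedback stabilizability for stochastic systems with state and control dependent noise,'' \emph{Automatica}, vol.~12, 1976.
\bibitem{Athans} M.~Athans, R.~Ku, and S.~B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{Elia} N.~Elia, ``Remote stabilization over fading channels,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{Braslavsky} J.~H. Braslavsky, R.~H. Middleton, and J.~S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
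\bibitem{Xiao} N.~Xiao, L.~Xie, and L.~Qiu, ``Feedback stabilization of discrete-time networked systems over fading channels,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{Qi} T.~Qi, J.~Chen, W.~Su, and M.~Fu, ``Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{Ranade} G.~Ranade and A.~Sahai, ``Control capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Pan} Q.~Pan, Y.~Shen, L.~Zhang, C.~Chen, and X.~Guan, ``Sample complexity of policy gradient for log-growth control,'' arXiv:2605.26640, 2026.
\bibitem{XieGuo} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{Liu2026} Z.~Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.
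\bibitem{BKR} V.~E. Bene\v{s}, I.~Karatzas, and R.~W. Rishel, ``The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law,'' in \emph{Applied Stochastic Analysis}. Gordon and Breach, 1991.
\bibitem{KaratzasZhao} I.~Karatzas and X.~Zhao, ``Bayesian adaptive portfolio optimization,'' in \emph{Option Pricing, Interest Rates and Risk Management}. Cambridge Univ. Press, 2001.
\bibitem{DeFranco} C.~De~Franco, J.~Nicolle, and H.~Pham, ``Bayesian learning for the Markowitz portfolio selection problem,'' \emph{Int. J. Theor. Appl. Finance}, vol.~22, 2019.
\bibitem{Vovk} V.~Vovk, ``Aggregating strategies,'' in \emph{Proc. 3rd Workshop on Computational Learning Theory}, 1990.
\bibitem{Herbster} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.
\bibitem{Beinert} R.~Beinert and M.~Hasannasab, ``Phase retrieval and system identification in dynamical sampling via Prony's method,'' \emph{Adv. Comput. Math.}, vol.~49, 2023.
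\bibitem{KS} H.~Kwakernaak and R.~Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972.
\end{thebibliography}
\end{document}
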